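# Bounded Degree Spanning Trees Cheaper than the Optimum

Claude

*Autonomous unpublished manuscript*

## Abstract

Let $OPT(k)$ be the minimum cost of a spanning tree of maximum degree at most $k$, in a graph that has such a tree. Goemans showed how to find a tree of cost at most $OPT(k)$ and maximum degree at most $k+2$. Singh and Lau lowered the degree to $k+1$, which is best possible unless P = NP. We show that the cost can still be lowered: in deterministic polynomial time, we find a spanning tree of maximum degree at most $k+1$ and cost at most $\frac{39}{40}OPT(k)+\frac1{40}OPT(k+1)$.

More generally, we round any fractional spanning tree with degrees at most $k+\frac1{40}$ to a tree with degrees at most $k+1$ and no larger cost. This becomes impossible if $\frac1{40}$ is replaced by any number above $\frac12$. The method handles nonuniform upper bounds on the degrees. With the same degree violation of one, it gives an approximation scheme for a fixed number of nonnegative budget constraints. It also gives a distribution on trees with prescribed marginals and Bernstein-type concentration, for which the best known violation was two.

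## 1 Introduction

An instance of the Minimum Bounded Degree Spanning Tree problem consists of an undirected graph $G=(V,E)$ on $n\ge2$ vertices, rational edge costs $c$ of arbitrary sign, and an integer $k\ge2$. We write $OPT(k)$ for the least cost of a spanning tree whose degrees are all at most $k$.

Let $\delta(v)$ be the set of edges at $v$, let $E(S)$ be the set of edges inside $S$, and let $x(A)=\sum_{e\in A}x_e$. The spanning tree polytope is (Edmonds [8])
$$ST=\{x\in\mathbb R^E_{\ge0}:\ x(E)=n-1,\ \ x(E(S))\le|S|-1\text{ for }\emptyset\ne S\subseteq V\}.$$
For real $r$, let $LP(r)$ be the minimum of $c(x)=\sum_ec_ex_e$ over the points $x\in ST$ with $x(\delta(v))\le r$ for all $v$.

Goemans [10] gave a polynomial-time algorithm for finding a tree of cost at most $LP(k)\le OPT(k)$ and maximum degree at most $k+2$. He conjectured that $k+1$ is attainable, and Singh and Lau [16] proved it. Their tree may use an extra unit of degree at every vertex, yet its cost guarantee is only that of degree $k$. We prove that one can also collect a constant fraction of the savings that the extra unit makes possible.

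**Theorem 1.** *Given integers $b_v$ and a rational point $x\in ST$ with $x(\delta(v))\le b_v+\frac1{40}$ for all $v\in V$, the algorithm in Figure 1 returns, in deterministic polynomial time, a spanning tree $T$ with $c(T)\le c(x)$ and degrees $d_T(v)\le b_v+1$ for all $v\in V$.*

Mixing optimum trees for the bounds $k$ and $k+1$, with weights $\frac{39}{40}$ and $\frac1{40}$, gives a feasible point for $LP(k+\frac1{40})$. Hence we obtain the following.

**Corollary 2.** *If $G$ has a spanning tree of maximum degree at most $k$, then one can find in polynomial time a spanning tree $T$ of maximum degree at most $k+1$ with*
$$c(T)\ \le\ LP\!\left(k+\tfrac1{40}\right)\ \le\ OPT(k)-\tfrac1{40}\bigl(OPT(k)-OPT(k+1)\bigr).$$

Thus $T$ is strictly cheaper than $OPT(k)$ whenever any tree of maximum degree $k+1$ is.

Before [10], Fürer and Raghavachari [9] had obtained degree $k+1$ without costs. The algorithms with costs, due to Könemann and Ravi [14] and Chaudhuri et al. [6], had a degree violation growing with $n$. To our knowledge, the guarantee of Singh and Lau has remained the best known; see [17] for a recent account. Later work has improved running times, for example [4] without costs. With a bound such as $k+\frac1{40}$, the Singh–Lau theorem is applied by first rounding the bound up, as in [7], and it then gives degree $k+2$. Bansal [1] combined the Singh–Lau algorithm with randomized rounding and obtained concentration for all linear functions, at the price of raising the violation to two. We bring this back to one.

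We now sketch the proof. Iterative relaxation [16] moves to an extreme point, discards a degree constraint that has become harmless, and repeats. In the analysis of Bansal, Khandekar and Nagarajan [3], every edge of the support carries $1-x_e$ tokens, half for each end. Progress is guaranteed if there are more tokens than tight degree constraints. With the bound $b_v+\alpha$, a tight vertex with $b_v+2$ edges in the support receives only $1-\alpha/2$ tokens, so this count fails for every fixed $\alpha>0$.

We cover the deficit in two ways. If the vertex has at least four fractional edges, a sharper count on the laminar family of tight sets supplies the missing tokens. If it has at most three, either a neighbor has tokens to spare or we change the linear program. In the latter case the vertex becomes a *hub* and receives a weaker constraint. Two or three of its edges lead to neighbors that become its *sponsors*. A sponsor takes the hub's tokens on their common edge and pays the hub a *price*, which is an affine function of $x$ built into the sponsor's own constraint. At the current point the prices are low, so the exchange removes the sponsor's deficit. If the hub's constraint ever becomes tight, the prices have risen enough to pay for it.

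> 1. Make every vertex *ordinary*, with the constraint $x(\delta(v))\le b_v+\frac1{40}$.
> 2. Let $F$ be the minimal face of $ST$ containing $x$. Apply the Release Rule and the Hub Rule of Section 2 until neither applies, giving priority to the Release Rule.
> 3. If $x$ is integral, return it. Otherwise, let $K$ be the set of points of $F$ that satisfy the current vertex constraints. Replace $x$ by a minimum cost extreme point of $K$, and go to Step 2.
>
> **Figure 1.** The rounding algorithm.

Two earlier ideas are related. Bukh [5] improves the Beck–Fiala theorem by replacing groups of constraints with coupled ones. Linhares, Olver, Swamy and Zenklusen [15] charge tight constraints to variables in proportion to their values. We do not use the results of either paper.

Section 2 proves Theorem 1. Section 3 adds budget constraints, and Section 4 proves the concentration result. Section 5 shows that the constant $\frac1{40}$ cannot be raised above $\frac12$. We consider only upper bounds on the degrees.

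## 2 The Main Result and Its Proof

Throughout, we use the constants
$$\alpha=\tfrac1{40}=0.025,\qquad \nu=\tfrac1{80}=0.0125,\qquad \theta=\tfrac12-\nu=0.4875.$$
For the current point $x$, let $y_e=1-x_e$, let $E^*=\{e:x_e>0\}$, and let $\delta^*(v)=\delta(v)\cap E^*$. An edge is *fractional* if $0<x_e<1$. We write $D(v)$ for the set of fractional edges at $v$, and $m$ for the total number of fractional edges. The face $F$ only shrinks during the algorithm, so a coordinate that reaches $0$ or $1$ stays there.

**Tight Sets and Blocks.** A nonempty set $S$ is *tight* if $x(E(S))=|S|-1$. Let $\mathcal L$ be a maximal laminar family of tight sets. It contains $V$ and all singletons. We use the standard uncrossing theorem, which holds at every point of $ST$: restricted to $E^*$, the characteristic vectors of $E(S)$ for $S\in\mathcal L$ span those of all tight sets (Jain [13]; see [10, Lemma 3 and Theorem 4]).

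For $S\in\mathcal L$ with $|S|\ge2$, the *children* of $S$ are the maximal members of $\mathcal L$ properly contained in $S$. They partition $S$; let $n_S\ge2$ be their number. The *block* $E_S$ consists of the edges of $E^*$ that join two different children of $S$. The blocks partition $E^*$. By the uncrossing theorem, the affine hull of $F$ is
$$\{z:\ z_e=0\text{ for }e\notin E^*,\ \ z(E_S)=n_S-1\text{ for every block }E_S\}.$$
If $x_e=1$, then $z_e=1$ throughout $F$, so $e$ is alone in its block. Conversely, an edge alone in its block has an integer value. The blocks with at least two edges therefore partition the fractional edges, and we call them *fractional blocks*. Summing over these,
$$\dim F=\sum_S(|E_S|-1)=\sum_S\bigl(y(E_S)+n_S-2\bigr),\qquad \dim F\ge m/2.\tag{1}$$

**Hubs and Sponsors.** At any time, each vertex has one of four roles and at most one linear constraint.

- An *ordinary* vertex $v$ has the constraint $x(\delta(v))\le b_v+\alpha$. An ordinary vertex is called *critical* if $|\delta^*(v)|=b_v+2$.

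- A *hub* $s$ has a set $B(s)$ of two or three incident edges, its *spokes*. Its constraint and the *price* $p_e$ of each spoke $e$ are
$$\begin{array}{lll}
y(B(s))\ge1.03, & p_e=x_f+0.03, & \text{if }B(s)=\{e,f\},\\
y(B(s))\ge1.4, & p_e=0.39\,(x_f+x_g), & \text{if }B(s)=\{e,f,g\}.
\end{array}\tag{2}$$

- A *sponsor* $w$ has the constraint
$$\tfrac12\,y(\delta^*(w))+\sum_{e\text{ a spoke at }w}(\theta y_e-p_e)\ \ge\ 1.015,\tag{3}$$
where the edge set $\delta^*(w)$ is fixed when $w$ becomes a sponsor.

- A *free* vertex has no constraint.

Prices are affine functions of $x$ and are nonnegative on $ST$. A spoke remains a spoke, with the same price function, after either of its ends becomes free. We let $U$ denote the set of all critical vertices and sponsors.

**The Two Rules.** Roles change as follows.

*Release Rule.* If $v$ is not free and $z(\delta(v))\le b_v+1$ for every $z\in F$, make $v$ free.

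*Hub Rule.* Let $s$ be critical with $|D(s)|\le3$, and let $B(s)=\{e\in D(s):y_e\ge0.4\}$. If the other end of every edge of $B(s)$ lies in $U$, make $s$ a hub with spokes $B(s)$ and make these other ends sponsors. An end that is already a sponsor adds the new terms to its constraint (3).

No vertex ever becomes ordinary again. Consequently each spoke belongs to a single hub, and its other end is a sponsor until it becomes free.

When the Release Rule does not apply, the following facts hold.

(i) Every vertex $v$ that is not free has $|\delta^*(v)|\ge b_v+2$. In particular, a hub or a sponsor has lost no edge of the support since it was critical.

(ii) An ordinary vertex $v$ has $y(\delta^*(v))\ge2-\alpha$ if it is critical, and $y(\delta^*(v))\ge3-\alpha$ otherwise.

(iii) No vertex $v\in U$ has two edges in one block $E_S$ with $n_S=2$. Indeed, those two edges would have total value at most $1$ throughout $F$. Since $v$ has only $b_v$ other edges in the support, it would be released.

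**Lemma 3.** *When the Hub Rule is applied, $|B(s)|\in\{2,3\}$, and $x$ satisfies all the new constraints.*

*Proof.* By (ii), $y(D(s))\ge1.975$. If $|B(s)|\le1$, then $y(D(s))\le1+0.4+0.4$, a contradiction.

Suppose $B(s)=\{e,f\}$. Then $y_e+y_f\ge1.975-0.4=1.575$, so (2) holds. Moreover,
$$\theta y_e-p_e=(y_e+y_f)-(1-\theta)y_e-1.03\ \ge\ 1.575-0.5125-1.03=0.0325.$$
Suppose $B(s)=\{e,f,g\}$. Then $y(B(s))\ge2-\alpha$, so (2) holds and $x_f+x_g\le y_e+\alpha$. Hence
$$\theta y_e-p_e\ \ge\ (\theta-0.39)\,y_e-0.39\,\alpha\ \ge\ 0.0975\cdot0.4-0.00975=0.02925.$$
In both cases every new term in (3) is at least $0.029$. An existing sponsor therefore still satisfies (3). For a new sponsor, (ii) shows that the left side of (3) is at least $0.9875+0.029>1.015$. $\square$

**Counting Dimensions.** The usual token count is $\dim F\ge\frac12\sum_vy(\delta^*(v))$. The next lemma shifts tokens towards vertices of $U$ with many fractional edges. Like the sparsity theorem of Goemans [10, Theorem 5], it examines how $\mathcal L$ meets a subset of the vertices.

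**Lemma 4.** *If the Release Rule does not apply, then*
$$\dim F\ \ge\ \sum_{v\in U}\Bigl(\tfrac12y(\delta^*(v))+\nu\,x(D(v))-\nu\Bigr)+\sum_{v\notin U}\theta\,y(\delta^*(v)).\tag{4}$$

*Proof.* Let $\phi(S)=\min(|S\cap U|,2)$. For a non-singleton $S\in\mathcal L$, put
$$h_S=\sum_{C\text{ a child of }S}\phi(C)-\phi(S).$$
Each $h_S$ is nonnegative, and their sum telescopes to $|U|-\phi(V)\le|U|$. For a fractional block, let
$$X_S=\sum_{e\in E_S}|e\cap U|\,x_e,\qquad Y_S=\sum_{e\in E_S}|e\setminus U|\,y_e.$$
Since $\theta=\frac12-\nu$, the right side of (4) equals $\sum_S\bigl(y(E_S)+\nu X_S-\nu Y_S\bigr)-\nu|U|$, summed over the fractional blocks. By (1), it suffices to prove for each of them that
$$\nu\,(X_S-Y_S-h_S)\le n_S-2.$$
If $n_S\ge3$, this follows from $X_S\le2(n_S-1)\le4(n_S-2)$.

Let $n_S=2$, so that $x(E_S)=1$. We must show that $X_S\le Y_S+h_S$. If some child contains no vertex of $U$, then $X_S\le1\le|E_S|-1=y(E_S)\le Y_S$.

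Otherwise, $h_S$ is the number of children that contain at least two vertices of $U$. Each such child contributes at most $x(E_S)=1$ to $X_S$. Now consider a child with exactly one vertex $v$ of $U$. By (iii), at most one edge $e\in E_S$ meets $v$. If there is none, the child contributes nothing to $X_S$. If there is one, the child contributes $x_e$. In that case take another edge $f\in E_S$. Its end in this child is outside $U$, and contributes $y_f=1-x_f\ge x_e$ to $Y_S$. Adding over the two children gives $X_S\le Y_S+h_S$. $\square$

We can now show that the polytope $K$ of Figure 1 leaves linearly many degrees of freedom.

**Theorem 5.** *If neither rule applies, then the minimal face of $K$ containing $x$ has dimension at least $m/8002$.*

*Proof.* Give each vertex as many tokens as its term on the right side of (4). Thus a vertex outside $U$ holds $\theta y_e$ tokens for each incident edge $e\in E^*$. Make the following transfers.

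(a) Let $e=sw\in E^*$ be a spoke, where $s$ is its present or former hub. If $w$ is a sponsor, then $s$ gives $\theta y_e$ to $w$, and $w$ gives $p_e$ to $s$. If $w$ is free, then $w$ gives $\theta y_e$ to $s$.

(b) Let $e=vw\in E^*$, where $v$ is critical and $w\notin U$. Then $w$ gives $y_e/10$ to $v$.

No edge is used in both (a) and (b), since no end of a spoke is ordinary. A vertex outside $U$ gives away at most $\theta y_e$ along each edge $e$, so its balance on every edge is nonnegative.

We claim that every ordinary vertex, every sponsor, and every hub whose constraint is tight ends with at least $1+\frac1{4000}=1.00025$ tokens.

- *An ordinary vertex that is not critical* keeps at least $(\theta-0.1)(3-\alpha)>1.15$, by (ii).

- *A critical vertex $v$* starts with $\theta\,y(\delta^*(v))+\nu(|D(v)|-1)$, because $x(D(v))=|D(v)|-y(\delta^*(v))$. By (ii), the first term is at least $0.9628125$ and the second is nonnegative. If $|D(v)|\ge4$, the total is at least $0.9628125+0.0375=1.0003125$. If $|D(v)|\le3$, then, since the Hub Rule does not apply, some edge $e\in D(v)$ with $y_e\ge0.4$ leaves $U$. So $v$ receives at least $0.04$ in (b), and ends with more than $1.002$.

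- *A sponsor* has all its spokes in $E^*$, by (i). It ends with at least the left side of (3) minus $\nu$, which is at least $1.0025$.

- *A hub $s$* also has all its spokes in $E^*$. Its balance on a spoke $e$ is $p_e$ or $2\theta y_e$, so it ends with at least
$$\psi=\sum_{e\in B(s)}\min(p_e,\ 0.975\,y_e).$$
Suppose that its constraint is tight. With two spokes, tightness gives $p_e=y_e$ for both, so $\psi=0.975\cdot1.03=1.00425$. With three spokes, $\psi$ is a symmetric concave function on the hexagon $\{y\in[0,1]^3:y_1+y_2+y_3=1.4\}$. The vertices of this hexagon are the permutations of $(1,0.4,0)$. At $y=(1,0.4,0)$ the prices are $(0.624,\,0.39,\,0.234)$. Hence $\psi\ge0.624+0.39+0=1.014$ on the whole hexagon.

This proves the claim. All remaining vertices are outside $U$ and have nonnegative balances. If $t$ vertex constraints are tight at $x$, Lemma 4 therefore gives $\frac{4001}{4000}\,t\le\dim F$. The point $x$ is in the relative interior of $F$, so the minimal face of $K$ containing it has dimension at least
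$$\dim F-t\ \ge\ \frac{\dim F}{4001}\ \ge\ \frac m{8002},$$
where the last step uses (1). $\square$

**Analysis.** We now prove Theorem 1. By Lemma 3, the current point always satisfies the current constraints. Hence Step 3 is feasible and never increases the cost.

After Step 3, the point $x$ is an extreme point of $K$, and it remains so when $F$ shrinks in Step 2. If no rule then applies, Theorem 5 gives $m=0$ and the algorithm stops. Each application of a rule changes the role of some vertex, and a vertex changes its role at most twice. There are thus at most $2n+2$ passes.

At termination, $x$ is the characteristic vector of a spanning tree $T$. Suppose that some vertex $v$ is not free. Then $y(\delta^*(v))>0$: for an ordinary vertex this follows from (ii), for a hub from (i) and (2), and for a sponsor from (i), (3) and the nonnegativity of prices. This contradicts the integrality of $x$.

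So every vertex $v$ has been released. The final point lies in the face $F$ that was current at that release, and therefore $d_T(v)\le b_v+1$.

**Algorithmic Considerations.** The polytope $ST$ has a polynomial-time separation algorithm, so the ellipsoid method applies [12]. The affine hull of $F$ can be computed from that of the polytope $\{d:x\pm d\in ST\}$. Testing the Release Rule and executing Step 3 are then linear optimization problems over $F$ and $K$.

The polytope $K$ is a face of $ST$ cut by at most $n$ inequalities. Their coefficients have polynomial size and do not involve the coordinates of earlier points. All extreme points computed therefore have polynomial size. This completes the proof of Theorem 1. $\square$

**Polyhedral Consequence.** Let $Q(r)=\{x\in ST:x(\delta(v))\le r\text{ for all }v\}$, and let $P(k)$ be the convex hull of the spanning trees of maximum degree at most $k$. The results of [10] and [16] give $Q(k)\subseteq P(k+2)$ and $Q(k)\subseteq P(k+1)$, respectively. Since Theorem 1 holds for every cost vector, no vertex of $Q(k+\frac1{40})$ can be separated from $P(k+1)$.

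**Corollary 6.** *For every integer $k$, we have $Q(k+\frac1{40})\subseteq P(k+1)$.*

Taking $b_v=\lceil x(\delta(v))-\frac1{40}\rceil$ in Theorem 1 also rounds every rational $x\in ST$, at no extra cost, to a tree with $d_T(v)<x(\delta(v))+2-\frac1{40}$ for all $v$.

## 3 Additional Budget Constraints

Theorem 1 needs only one of the degrees of freedom supplied by Theorem 5. The others can preserve further constraints. This extends to bounded degrees the approximation scheme of Grandoni, Ravi, Singh and Zenklusen [11], whose guessing step we follow.

**Theorem 7.** *Fix an integer $q\ge1$ and $\varepsilon>0$. Suppose we are given integer degree bounds $b_v$, nonnegative edge lengths $\ell^1,\dots,\ell^q$ and budgets $L_1,\dots,L_q$, and that some spanning tree meets all the degree bounds and budgets. Let $T^*$ be a cheapest such tree. In deterministic polynomial time, one can find a spanning tree $T$ with $c(T)\le c(T^*)$, with $d_T(v)\le b_v+1$ for all $v$, and with $\ell^i(T)\le(1+\varepsilon)L_i$ for all $i$.*

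*Proof.* Call $e$ *long* if $\ell^i_e>\varepsilon L_i/(8002q)$ for some $i$. The tree $T^*$ has at most $8002q^2/\varepsilon$ long edges, so we can enumerate all possibilities for this set. For the correct guess, fix the guessed edges to $1$ and the other long edges to $0$. Minimize $c(x)$ over $ST$ subject to these values, the degree bounds and the budgets. Then $c(x)\le c(T^*)$.

Run the algorithm from $x$, adding in Step 3 the $q$ equations that keep all the values $\ell^i(x)$ fixed. Continue until $x$ is integral or no rule applies after an execution of Step 3. In the latter case, $x$ is an extreme point of the intersection of $K$ with $q$ hyperplanes. Its minimal face in $K$ then has dimension at most $q$, and Theorem 5 gives $m\le8002q$.

Now drop the equations and finish the algorithm. Only these $m$ edges can change, and none of them is long. So each length $\ell^i$ grows by at most $\varepsilon L_i$. Over all guesses, return the cheapest tree found that meets the relaxed bounds. $\square$

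## 4 Concentration

Bansal [1] proved the following statement with degree bound $b_v+2$, assuming $x(\delta(v))\le b_v$. His method needs a constant fraction of the dimensions to remain free, and the second unit of violation is spent on creating them. Theorem 5 provides them with a violation of one.

**Theorem 8.** *There is an absolute constant $C$ with the following property. Let $b_v$ be integers, and let $x\in ST$ satisfy $x(\delta(v))\le b_v+\frac1{40}$ for all $v$. Then there is a random spanning tree $T$ such that:*

1. *$d_T(v)\le b_v+1$ for all $v$, with probability one;*
2. *$\Pr[e\in T]=x_e$ for all $e$;*
3. *for all $a\in[-1,1]^E$ and $t>0$, with $\sigma^2=\sum_ea_e^2x_e(1-x_e)$,*
$$\Pr\Bigl[\,\sum_{e\in T}a_e-\sum_ea_ex_e\ge t\Bigr]\le\exp\Bigl(-\frac{t^2}{C(\sigma^2+t)}\Bigr).$$

Apart from Theorem 5, the argument is that of [1]. We include it because our constraints change during the rounding. It uses the following result.

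**Lemma 9** (Bansal and Garg [2]; see [1, Theorem 2.5]). *If $H\subseteq\mathbb R^m$ is a subspace of dimension at least $\rho m$, where $\rho>0$, then there is a positive semidefinite matrix $M$ with range in $H$ such that $M_{ii}\le1$ for all $i$, $\operatorname{Tr}M\ge\rho m/2$, and $M\preceq\frac2\rho\operatorname{diag}(M)$.*

*Proof of Theorem 8.* Let $\rho=1/8002$ and $\eta=2/\rho$. We replace the optimization in Step 3 by a random move. Let $H$ be the space of directions of the minimal face of $K$ containing $x$. It is supported on the $m$ fractional edges, and $\dim H\ge\rho m$ by Theorem 5.

Take $M$ from Lemma 9, and write its spectral decomposition as $M=\sum_{i=1}^mu_iu_i^T$ with $u_i\in H$. Since $\|u_i\|_2^2\le\operatorname{Tr}M\le m$, we have $\|u_i\|_1\le m$. Let $\gamma>0$ be the largest number not exceeding $1/(4m)$ such that all the points $x\pm\gamma u_i$ lie in $K$. Add to $x$ a vector $\Delta$ chosen uniformly from the $2m$ vectors $\pm\gamma u_i$. Then $\Delta$ has covariance $\gamma^2M/m$, and for every vector $g$,
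$$\mathbb E\Delta=0,\qquad\|\Delta\|_1\le\tfrac14,\qquad \mathbb E\Bigl(\sum_eg_e\Delta_e\Bigr)^2\le\eta\sum_eg_e^2\,\mathbb E\Delta_e^2.\tag{5}$$

We first bound the number of moves. No move decreases $\|x\|_2^2\le|E|$ in expectation, and a move with $\gamma=1/(4m)$ increases it in expectation by at least $\rho/(32|E|^2)$. So the expected number of such moves is $O(|E|^3)$.

A move with smaller $\gamma$ lowers the dimension of the minimal face of $K$ containing $x$ with probability at least $1/(2m)$. This dimension can increase only when a role changes, which happens at most $2n$ times. So the expected number of these moves is $O(n|E|^2)$.

The process thus terminates with probability one. Property 1 follows as in Section 2. Property 2 holds because $x$ is a bounded martingale.

For Property 3, put $\kappa=16\eta$ and fix $0<\lambda\le1/\kappa$. At the current point, define
$$Z=\lambda\sum_ea_ex_e+\kappa\lambda^2\sum_ea_e^2x_e(1-x_e).$$
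A move changes $Z$ by $A-B$, where
$$A=\sum_e\bigl(\lambda a_e+\kappa\lambda^2a_e^2(1-2x_e)\bigr)\Delta_e,\qquad B=\kappa\lambda^2\sum_ea_e^2\Delta_e^2.$$
The coefficient of $\Delta_e$ in $A$ is at most $2\lambda|a_e|$ in absolute value. By (5), conditionally on the past, we have $|A|\le\frac12$, $0\le B\le\frac1{16}$, $\mathbb EA=0$ and $\mathbb EA^2\le\frac14\mathbb EB$. Since $e^r\le1+r+r^2$ for $|r|\le1$,
$$\mathbb Ee^{A-B}\le1-\mathbb EB+2\,\mathbb EA^2+2\,\mathbb EB^2\le1.$$
So $e^Z$ is a bounded supermartingale. Comparing its final and initial values gives, for the initial point $x$,
$$\mathbb E\exp\Bigl(\lambda\Bigl(\sum_{e\in T}a_e-\sum_ea_ex_e\Bigr)\Bigr)\le\exp(\kappa\lambda^2\sigma^2).$$
Markov's inequality with $\lambda=t/(\kappa(2\sigma^2+t))$ yields Property 3 with $C=4\kappa$. $\square$

The proof samples $T$ in an expected polynomial number of moves, each of which solves a semidefinite program. We do not analyze the numerical precision required.

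## 5 Towards $k+\frac12$?

We have not optimized the constant $\frac1{40}$. The following example limits how far it can be raised.

**Proposition 10.** *For every integer $k\ge2$ and every $\beta>\frac12$, there is an instance with $LP(k+\beta)<OPT(k+1)<\infty$.*

*Proof.* We may assume $\beta\le1$. Let $\varepsilon=\beta-\frac12$. Take a cycle $u,u',v',v$, a vertex $w$ adjacent to $u$ and $v$, and $k-1$ pendant edges at each of $u$ and $v$. The edge $uv$ costs $1$, the edges $u'v'$, $wu$ and $wv$ cost $2$, and all other edges cost $0$.

Consider a random spanning tree that contains all edges of cost $0$ and a uniformly chosen edge at $w$. It also contains $uv$ with probability $\varepsilon$, and $u'v'$ otherwise. Its expected degrees are at most $k+\beta$, and its expected cost is $4-\varepsilon$. Hence $LP(k+\beta)\le4-\varepsilon$. The outcomes containing $u'v'$ show that $OPT(k+1)\le4$.

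A spanning tree of cost less than $4$ contains exactly one edge at $w$ and omits $u'v'$. It must then contain $uu'$, $uv$ and $vv'$, so the neighbor of $w$ has degree $k+2$. Hence $OPT(k+1)=4$. $\square$

The case $\beta=1$ also shows that the violation of one in Theorem 8 cannot be removed, even when $x(\delta(v))\le b_v$ for all $v$.

By Corollary 6 and Proposition 10, the largest $\beta$ for which $Q(k+\beta)\subseteq P(k+1)$ always holds lies between $\frac1{40}$ and $\frac12$. We leave open whether it equals $\frac12$. An efficient rounding at that value would give a tree of maximum degree $k+1$ whose cost is at most the average of $OPT(k)$ and $OPT(k+1)$.

## References

[1] N. Bansal, "On a Generalization of Iterated and Randomized Rounding", STOC (2019). arXiv:1811.01597.

[2] N. Bansal and S. Garg, "Algorithmic Discrepancy Beyond Partial Coloring", STOC (2017).

[3] N. Bansal, R. Khandekar and V. Nagarajan, "Additive Guarantees for Degree-Bounded Directed Network Design", *SIAM J. Computing*, 39 (2009).

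[4] S. Bhattacharya, E. Farokhnejad, T. Saranurak and H. Wang, "Faster Algorithms for Minimum Degree Spanning Tree", arXiv:2607.11413 (2026).

[5] B. Bukh, "An Improvement of the Beck–Fiala Theorem", *Combinatorics, Probability and Computing*, 25 (2016).

[6] K. Chaudhuri, S. Rao, S. Riesenfeld and K. Talwar, "What Would Edmonds Do? Augmenting Paths and Witnesses for Degree-Bounded MSTs", APPROX, 26–39 (2005).

[7] C. Chekuri, K. Quanrud and M. R. Torres, "Fast Approximation Algorithms for Bounded Degree and Crossing Spanning Tree Problems", arXiv:2011.03194 (2020).

[8] J. Edmonds, "Matroids and the Greedy Algorithm", *Mathematical Programming*, 1, 127–136 (1971).

[9] M. Fürer and B. Raghavachari, "Approximating the Minimum-Degree Steiner Tree to within One of Optimal", *J. Algorithms*, 17, 409–423 (1994).

[10] M. X. Goemans, "Minimum Bounded Degree Spanning Trees", FOCS (2006).

[11] F. Grandoni, R. Ravi, M. Singh and R. Zenklusen, "New Approaches to Multi-Objective Optimization", *Mathematical Programming*, 146 (2014).

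[12] M. Grötschel, L. Lovász and A. Schrijver, *Geometric Algorithms and Combinatorial Optimization*, Springer (1988).

[13] K. Jain, "A Factor 2 Approximation Algorithm for the Generalized Steiner Network Problem", *Combinatorica*, 21, 39–60 (2001).

[14] J. Könemann and R. Ravi, "A Matter of Degree: Improved Approximation Algorithms for Degree-Bounded Minimum Spanning Trees", *SIAM J. Computing*, 31, 1783–1793 (2002).

[15] A. Linhares, N. Olver, C. Swamy and R. Zenklusen, "Approximate Multi-Matroid Intersection via Iterative Refinement", arXiv:1811.09027 (2018).

[16] M. Singh and L. C. Lau, "Approximating Minimum Bounded Degree Spanning Trees to within One of Optimal", *J. ACM*, 62 (2015). Preliminary version in STOC 2007.

[17] T. Thiery, V. Traub and N. Widmer, "Approximation Algorithms for Maximum-Weight Degree-Bounded Forests", arXiv:2611.01875 (2026).
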